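# Minimax-Optimal Decentralized Online Learning for Noncooperative Games with Time-Varying Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how well networked players can track the generalized Nash equilibrium (GNE) of a strongly monotone game whose costs and coupled constraints change over time. Only local first-order information is observed, after each decision. A decentralized algorithm is constructed from cutting planes and convex function chasing. Given a bound $P\in[1,T]$ on the path length of the GNE over $T$ rounds, it achieves dynamic regret $\mathcal O(\sqrt{TP})$ and constraint violation $\mathcal O(P)$, with no logarithmic factor and no cancellation of violations between rounds. The previous regret bound is of order at least $T^{5/6}P^{1/6}$. If the constraint Jacobians are $\nu$-Hölder and the local action sets are shared, the regret improves to $\mathcal O(T^{(1-\nu)/2}P^{(1+\nu)/2})$. Worst-case examples show that, for every $\nu\in[0,1]$, these orders are jointly optimal among deterministic algorithms, including centralized ones.

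## I. Introduction

Noncooperative games with shared constraints describe competition for limited resources in power grids, communication networks and markets. Their standard solution concept is the *generalized Nash equilibrium* (GNE), at which no player gains from a feasible unilateral deviation [1]. In a large network, a player usually sees only its own data and its neighbors' messages. For a fixed game, GNE seeking under this restriction can be handled by consensus and operator splitting [2].

When the game changes over time, decisions must be made before the current data are known. Performance over $T$ rounds is then measured by each player's dynamic regret $Reg_i(T)$ and by the constraint violation $R_g(T)$, in terms of the path length $\Phi_T$ of the equilibria. Lu, Li and Wang [3] treated time-invariant constraints. Meng, Li, Hong, Chen and Wang [4] allowed the constraints to vary and obtained
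$$Reg_i(T)=\mathcal O\big(T^{7/8}+T^{5/6}\sqrt{\Phi_T}\big),\qquad R_g(T)=\mathcal O\big(T^{7/8}+T^{17/24}\sqrt{\Phi_T}\big).$$
Both papers left sharper bounds for future work. Later studies considered bandit feedback [5], static regret [6], delayed feedback [7] and continuous time [8].

Faster tracking is known without coupled constraints [9]–[11], and for affine equality constraints with a fixed matrix when the multipliers also vary slowly [12]. These results do not cover the model of [4], where the constraints and multipliers can change abruptly even if the equilibrium stays fixed.

This paper finds the optimal dependence on the horizon and the path length in that model, for fixed dimension. The contributions are as follows.

1) Under the assumptions used in [4], a decentralized algorithm achieves $Reg_i(T)=\mathcal O(\sqrt T(1+\Phi_T))$ and $R_g(T)=\mathcal O(1+\Phi_T)$ without knowing $\Phi_T$. Given a bound $\Phi_T\le P\in[1,T]$, it achieves $\mathcal O(\sqrt{TP})$ and $\mathcal O(P)$.

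2) With $\nu$-Hölder constraint Jacobians and shared local sets, the regret becomes $\mathcal O(T^{(1-\nu)/2}P^{(1+\nu)/2})$. For $\nu=1$, which includes affine constraints, both measures are $\mathcal O(1+\Phi_T)$ with neither $T$ nor $\Phi_T$ known.

3) Matching lower bounds are proved for every $\nu\in[0,1]$, already with two players, three scalar variables and one constraint.

Section II gives the preliminaries and the model. Section III presents the algorithm and its guarantees, Section IV gives the worst-case examples, and Section V concludes. The lemmas are proved in the Appendix.

*Notations.* Norms are Euclidean for vectors and spectral for matrices. Let $[N]:=\{1,\dots,N\}$, and let $\mathbb B^d$ be the closed unit ball of $\mathbb R^d$. The symbols $col(\cdot)$, $[\cdot]_+$ and $\Pi_X$ denote stacking, the componentwise positive part, and projection onto $X$. Put $\operatorname{dir}(v):=v/\|v\|$, with $\operatorname{dir}(0):=0$, and $\operatorname{len}(y_a,\dots,y_b):=\sum_{j=a}^{b-1}\|y_{j+1}-y_j\|$. Constants in $\mathcal O(\cdot)$ depend only on the dimensions and on the constants in the assumptions.

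## II. Preliminaries

### A. Graph Theory

The $N$ players are the vertices of a fixed undirected graph $\mathcal G$. At the end of each round, every player sends one message to its neighbors.

**Assumption 1.** The graph $\mathcal G$ is connected, and its diameter is at most a known integer $D\ge1$.

One may take $D=N$. To *flood* an item means that every player forwards it once, as soon as possible after learning it. An item flooded in round $t$ is known to all by the end of round $t+D-1$.

### B. Chasing Convex Functions

A *chaser* starts at a point $z_a\in\mathbb R^n$. For $j=a,a+1,\dots$, it receives a convex function $f_j:\mathbb R^n\to[0,\infty)$ and responds with a point $z_{j+1}$. The following theorem of Sellke will be used; see [14] for a concurrent related result. Let $Q:=n+1$.

**Lemma 1** ([13, Theorem 1.1]). *There is a deterministic chaser, the functional Steiner point, such that for all $s\ge a$ and all $y_a,\dots,y_s\in\mathbb R^n$,*
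$$\sum_{j=a}^s\big(f_j(z_{j+1})+\|z_{j+1}-z_j\|\big)\le Q\Big(\|y_a-z_a\|+\operatorname{len}(y_a,\dots,y_s)+\sum_{j=a}^sf_j(y_j)\Big).\tag{1}$$

### C. Problem Formulation

In round $t$, player $i$ chooses $x_{i,t}\in\Omega_i\subseteq\mathbb R^{n_i}$ and has cost $J_{i,t}(x_{i,t},x_{-i,t})$. Let $X:=\Omega_1\times\dots\times\Omega_N\subseteq\mathbb R^n$. The joint action should satisfy
$$g_t(x):=\sum_{i=1}^Ng_{i,t}(x_i)\le\mathbf 0_m.$$
After acting, player $i$ observes $g_{i,t}(x_{i,t})$, the Jacobian $\nabla g_{i,t}(x_{i,t})$, and the partial gradient $\nabla_iJ_{i,t}$ at its own estimate of the joint action. This is the feedback of [4]. Write $F_t:=col(\nabla_1J_{1,t},\dots,\nabla_NJ_{N,t})$.

**Assumption 2.** Each $\Omega_i$ is nonempty, compact and convex. The function $J_{i,t}(\cdot,x_{-i})$ and the components of $g_{i,t}$ are convex and differentiable. For all $x\in X$,
$$\|x_i\|\le L,\qquad\|\nabla_iJ_{i,t}(x)\|\le M,\qquad\|\nabla g_{i,t}(x_i)\|\le M.\tag{2}$$

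**Assumption 3.** On $X$, the mapping $F_t$ is $H$-Lipschitz and satisfies $\langle F_t(x)-F_t(y),x-y\rangle\ge\mu\|x-y\|^2$, where $\mu>0$.

The *variational GNE* $x_t^*$ is the unique feasible point with $\langle F_t(x_t^*),x-x_t^*\rangle\ge0$ for all feasible $x$.

**Assumption 4.** The feasible sets are nonempty. There are $\Lambda>0$ and multipliers $\lambda_t^*\ge0$ with $\|\lambda_t^*\|\le\Lambda$ such that
$$\langle\lambda_t^*,g_t(x_t^*)\rangle=0,\qquad\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\quad\forall x\in X.\tag{3}$$

Assumption 4 follows from Slater's condition with a margin independent of $t$; the Slater point itself may vary. A uniform multiplier bound is also used in the proofs of [3], [4]. Thus Assumptions 1–4 add nothing to what is used in [4].

Throughout, **$\nu=0$ refers to Assumptions 1–4 alone**, with private sets $\Omega_i$. The next assumption is imposed only for $\nu\in(0,1]$.

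**Assumption 5.** For $x,y\in X$, $\|\nabla g_t(x)-\nabla g_t(y)\|\le H_\nu\|x-y\|^\nu$. The time-invariant sets $\Omega_i$ are known to all players.

The dynamic regret and the path length are
$$Reg_i(T):=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\qquad\Phi_T:=\operatorname{len}(x_1^*,\dots,x_{T+1}^*).\tag{4}$$
The violation $R_g$ of [4] is dominated by a measure that allows no cancellation between rounds:
$$R_g(T):=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|\ \le\ V(T):=\sum_{t=1}^T\big\|[g_t(x_t)]_+\big\|.\tag{5}$$
The upper bounds below hold for $V$, and the lower bounds hold for $R_g$.

## III. Main Result

The algorithm turns each round's feedback into a halfspace that contains the equilibrium with a margin. A tracker follows these halfspaces, and several copies of it take turns while messages cross the network. Set
$$q:=\frac2{1+\nu}\in[1,2],\qquad R:=\max\{1,2\sqrt NL\}.$$

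The feedback of round $t$ is first summarized by a vector $w$ and a number $h$. For $\nu=0$, let $G:=\sqrt NM(1+2\Lambda)$ and $\kappa:=\mu/(2G)$, and define
$$\lambda:=2\Lambda\operatorname{dir}([g_t(x_t)]_+),\qquad w:=\frac{F_t(x_t)+\nabla g_t(x_t)^\top\lambda}{G},\qquad h:=\frac{\Lambda\|[g_t(x_t)]_+\|}{2G}.\tag{6}$$
For $\nu>0$, let $B:=2\Lambda H_\nu+H^2R^{1-\nu}/\mu$ and $\kappa:=\frac18(\mu/B)^{1/(1+\nu)}$, and define
$$y^+:=\arg\min_{y\in X}\Big\{\langle F_t(x_t),y\rangle+\frac{B\|y-x_t\|^{1+\nu}}{1+\nu}\ :\ g_t(x_t)+\nabla g_t(x_t)(y-x_t)\le0\Big\},\tag{7}$$
$$w:=\operatorname{dir}(x_t-y^+),\qquad h:=\|x_t-y^+\|/8.\tag{8}$$
The tracker may propose a point $z\notin X$, so the action played is $x_t=\Pi_X(z)$. In both cases the tracker receives $h$ and
$$u:=\tfrac12\big(w+\operatorname{dir}(z-x_t)\big).\tag{9}$$

---

**Algorithm 1** Restarted Chasing Tracker, with resolution $\varepsilon\in[0,1]$

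**Initialization:** Set $z_1=0$. Phase $k=1$ starts at step $a=1$. Let $\varepsilon_k:=\max\{\varepsilon,2^{1-k}R\}$.

**Iteration:** At step $s\ge1$, propose $z_s$ and receive $\bar z_s:=\Pi_X(z_s)$ and $(u_s,h_s)$. Define
$$d_s(y):=\langle u_s,z_s-y\rangle-h_s,\qquad K_s:=\{y\in\mathbb R^n:d_s(y)\ge\kappa\|\bar z_s-y\|^q\},\tag{10}$$
$$p_s:=\min\big\{\|y_a-z_a\|+10\operatorname{len}(y_a,\dots,y_s)\ :\ y_j\in K_j,\ a\le j\le s\big\},\tag{11}$$
$$r_s:=\max\{\varepsilon_k,p_s\},\qquad\delta_s:=\kappa(r_s/10)^q,\qquad f_s(y):=[\delta_s-d_s(y)]_+.\tag{12}$$
If
$$\sum_{j=a}^s\delta_j\le2Qr_s,\tag{13}$$
let $z_{s+1}$ be the last response to $f_a,\dots,f_s$ of the chaser of Lemma 1 started at $z_a$. Otherwise, let $z_{s+1}$ be the endpoint $y_s$ of the least-norm minimizer in (11), and start phase $k+1$ at $a:=s+1$.

---

**Algorithm 2** Decentralized Online GNE Tracking

Every player stores $3D$ trackers. Tracker $l\in[3D]$ takes its step $s$ for round $t=l+3Ds$.

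**Initialization:** Player $i$ floods $\Pi_{\Omega_i}(0)$ and plays it in rounds $t\le6D$.

**Iteration:** For each $t>3D$, player $i$ does the following.

1. In round $t$, it plays $x_{i,t}$, uses the already known vector $x_t$ as its estimate of the joint action, and floods $g_{i,t}(x_{i,t})$.
2. In round $t+D$, it knows $g_t(x_t)$. If $\nu=0$, it floods its block of $w$ in (6). If $\nu>0$, it floods $\nabla_iJ_{i,t}(x_t)$ and $\nabla g_{i,t}(x_{i,t})$.
3. In round $t+2D$, it computes $(u,h)$ and updates the tracker responsible for round $t$. With $z^+$ the new proposal, it sets and floods $x_{i,t+3D}:=\Pi_{\Omega_i}(z_i^+)$.

---

The updates are deterministic, so all players hold identical trackers and know $x_{t+3D}$ before it is played. There is no coordinator. For $\nu=0$, each message carries at most $2n+Nm$ real numbers.

Three lemmas are needed. The first shows that the equilibrium lies in the set defined in (10).

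**Lemma 2.** *Let Assumptions 2–4 hold, and Assumption 5 if $\nu>0$. If $x_t=\Pi_X(z)$, then $\|u\|\le1$, $h\ge0$, and*
$$\langle u,z-x_t^*\rangle\ge h+\kappa\|x_t-x_t^*\|^q,\qquad\|[g_t(x_t)]_+\|\le C_0h,\tag{14}$$
*where $C_0:=2G/\Lambda$ for $\nu=0$ and $C_0:=8\sqrt NM$ otherwise. If $\nu=1$, then also $\|x_t-x_t^*\|\le16Bh/\mu$.*

*Proof:* See Appendix A. ∎

For the next two lemmas, run one tracker for $S$ steps with $\|u_s\|\le1$ and $h_s\ge0$. Suppose there are targets $\xi_s\in K_s\cap X$, and put $\xi_{S+1}:=\xi_S$. If phase $k$ occupies steps $a,\dots,b$, with the last phase cut off at $S$, define
$$e_k:=\|z_a-\xi_a\|,\quad\phi_k:=\operatorname{len}(\xi_a,\dots,\xi_{b+1}),\quad E_k:=\max\{\varepsilon_k,e_k+10\phi_k\},\quad W_k:=b-a+1.$$

**Lemma 3.** *In every phase,*
$$\max_{a\le s\le b}\|z_s-\xi_s\|\le3Q^2E_k,\qquad\sum_{s=a}^bh_s\le6Q^2E_k.\tag{15}$$
*In every phase but the last,*
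$$e_{k+1}\le E_k/2+\phi_k.\tag{16}$$
*If $q>1$, then with $C_1:=400Q/(\kappa(1-2^{1-q}))$,*
$$W_k\le1+C_1\varepsilon_k^{1-q}.\tag{17}$$

*Proof:* See Appendix B. ∎

**Lemma 4.** *Let $\Phi:=\operatorname{len}(\xi_1,\dots,\xi_S)$. Then*
$$\sum_{s=1}^Sh_s\le6Q^2(3R+44\Phi)+3Q\kappa S\varepsilon^q.\tag{18}$$
*If $q>1$ and $\varepsilon>0$, then*
$$\sum_{s=1}^S\|z_s-\xi_s\|\le3Q^2\Big(S\varepsilon+2R+C_1\sum_{k:\,\varepsilon_k>\varepsilon}\varepsilon_k^{2-q}+22(1+C_1\varepsilon^{1-q})\Phi\Big).\tag{19}$$

*Proof:* See Appendix C. ∎

These estimates yield the main theorem.

**Theorem 1.** *Let Assumptions 1–4 hold, and run Algorithm 2. The following bounds hold for every $i\in[N]$.*

*(i) For $\nu=0$ and any $\varepsilon\in(0,1]$,*
$$Reg_i(T)=\mathcal O\Big(\log\frac2\varepsilon+T\varepsilon+\frac{\Phi_T}\varepsilon\Big),\qquad V(T)=\mathcal O\big(1+\Phi_T+T\varepsilon^2\big).\tag{20}$$

*(ii) Under Assumption 5 with $\nu\in(0,1)$, for any $\varepsilon\in(0,1]$,*
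$$Reg_i(T)=\mathcal O\big(1+T\varepsilon+\varepsilon^{1-q}\Phi_T\big),\qquad V(T)=\mathcal O\big(1+\Phi_T+T\varepsilon^q\big).\tag{21}$$

*(iii) Under Assumption 5 with $\nu=1$, the choice $\varepsilon=0$ gives*
$$Reg_i(T)=\mathcal O(1+\Phi_T),\qquad V(T)=\mathcal O(1+\Phi_T).\tag{22}$$

*Each regret bound also holds for $\sum_{t=1}^T\|x_t-x_t^*\|$.*

*Proof:* By (2), $Reg_i(T)\le M\sum_t\|x_t-x_t^*\|$. Each of the first $3D$ rounds adds at most $R$ to the sum of distances. Since $g_t(x_t^*)\le0$, each also adds at most $\sqrt NMR$ to $V(T)$.

Every later round has the form $t=l+3Ds$. For tracker $l$, take $\xi_s:=x_{l+3Ds}^*$. By Lemma 2, $\xi_s\in K_s$ and $\|[g_t(x_t)]_+\|\le C_0h_s$. These targets have path length at most $\Phi_T$, by the triangle inequality. The $3D$ trackers take at most $T$ steps in total. Summing (18) over the trackers proves all three bounds on $V(T)$.

Projection is nonexpansive, so $\|x_t-x_t^*\|\le\|z_s-\xi_s\|$. The sum over $k$ in (19) is at most $\log_2(2R/\varepsilon)$ if $q=2$, and at most $R^{2-q}/(1-2^{q-2})$ if $q<2$. Summing (19) over the trackers proves the regret bounds in (i) and (ii). In (iii), use $\|x_t-x_t^*\|\le16Bh_s/\mu$ and (18). ∎

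**Corollary 1.** *Under Assumptions 1–4, and without any knowledge of $\Phi_T$, Algorithm 2 achieves*
$$Reg_i(T)=\mathcal O\big(\sqrt T(1+\Phi_T)\big),\qquad R_g(T)\le V(T)=\mathcal O(1+\Phi_T).$$

*Proof:* Take $\varepsilon=T^{-1/2}$ in (20). ∎

**Corollary 2.** *Let $\nu\in[0,1]$, let the corresponding assumptions hold, and suppose that $\Phi_T\le P$ for a known $P\in[1,T]$. Then Algorithm 2 achieves*
$$Reg_i(T)=\mathcal O\big(T^{\frac{1-\nu}2}P^{\frac{1+\nu}2}\big),\qquad R_g(T)\le V(T)=\mathcal O(P).$$

*Proof:* For $\nu<1$, take $\varepsilon=(P/T)^{1/q}$. Then $T\varepsilon^q=P$ and $\varepsilon^{1-q}P=T\varepsilon$. When $\nu=0$, the term $\log(2/\varepsilon)$ is $\mathcal O(\sqrt{TP})$. For $\nu=1$, use (22). ∎

**Remark 1.** For a stepsize exponent $a_1\in(0,\frac12)$, the regret bound in [4, Theorem 1] contains $T^{1-a_1/2}+T^{1/2+a_1}\sqrt{\Phi_T}$. Its violation bound contains $T^{1-a_1/2}+T^{(1+a_1)/2}\sqrt{\Phi_T}$. With $\varepsilon=T^{-a_1}$, (20) gives $T^{1-a_1}+T^{a_1}\Phi_T$ and $T^{1-2a_1}+\Phi_T$, respectively. Since $\Phi_T\le RT$, this improves that theorem for every choice of its parameters. If $\Phi_T=T^\tau$, no tuning brings the regret bound of [4] below $T^{(5+\tau)/6}$, whereas Corollary 2 gives regret $T^{(1+\tau)/2}$ and violation $T^\tau$.

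**Remark 2.** Several ingredients are known.

- Formula (6) is the classical exact penalty. Linearized constraints as in (7) are used for variational inequalities in [15].
- The correction (9) follows [16], and alternating copies as a remedy for delay come from [17].
- Chasing the set of parameters consistent with the data appears in [18]. Restarted chasers bound constraint violation in [19], and deep cuts are combined with movement bounds in [20].
- Horizon-independent cutting-plane regret for a fixed target is proved in [21].

In [18]–[21], the sets are nested or the target is fixed. The new step here is the restart rule (11)–(13). It reads its scale from the shortest consistent path and gives the contraction (16) for a moving target.

**Remark 3.** Unlike the algorithm of [4], Algorithm 2 needs valid bounds on the constants in the assumptions. It also needs much more local computation, since (7), (11) and the Steiner point are assumed to be evaluated exactly. The constants in Theorem 1 are polynomial in $n$, $N$ and $D$, and no optimality in these parameters is claimed.

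## IV. Worst-Case Examples

This section shows that Corollary 2 is tight. Fix $N\ge2$, $m=1$ and $d\ge1$. Let $\Omega_2=[-1,1]\times\mathbb B^d$, and let $\Omega_i=[-1,1]$ for $i\ne2$. Write $x_1=y$ and $x_2=(v,\zeta)$. A player whose data are not specified has cost $\|x_i\|^2/2$ and $g_{i,t}=0$. The game of round $T+1$ repeats that of round $T$.

A sequence of games is *admissible* if $\Phi_T\le P$ and it satisfies Assumptions 2–4, and Assumption 5 if $\nu>0$, with fixed constants depending only on $\nu$. All examples below also have uniformly bounded function values and a Slater margin of at least $1/2$.

The algorithm may be centralized and may know $T$, $P$ and $X$. After each round, it may see the entire cost functions, as well as the values and gradients of all $g_{i,t}$ at the played action. Expectations in Theorem 2 are over the algorithm's own randomness, if any.

**Theorem 2.** *Let $\nu\in[0,1]$ and $1\le P\le T$, and fix an algorithm.*

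*(i) Some admissible sequence gives $\mathbb E R_g(T)\ge P/2$, and some admissible sequence gives $\mathbb E Reg_1(T)\ge P/4$.*

*(ii) If the algorithm is deterministic, or if $d\ge\log_2(720T^2)$, then some admissible sequence gives*
$$\max\{\mathbb E Reg_1(T),\ \mathbb E Reg_2(T),\ \mathbb E R_g(T)\}\ge\tfrac1{720}\,T^{\frac{1-\nu}2}P^{\frac{1+\nu}2}.\tag{23}$$

Hence, for deterministic algorithms in fixed dimension, the minimax value of $\max\{\max_iReg_i(T),R_g(T)\}$ is $\Theta(T^{(1-\nu)/2}P^{(1+\nu)/2})$. That of $R_g(T)$ is $\Theta(P)$. Algorithm 2 attains both at once.

In the example for (ii), a drift of order $\delta$ per round hides a permanent shift of the equilibrium of order $\delta^{(1+\nu)/2}$. The sign $\sigma\in\{-1,1\}$ of the shift decides which player is entitled to more of the resource. Put
$$\delta:=\frac P{8T},\qquad\theta:=\frac{\delta^{(1+\nu)/2}}{15},\qquad\beta:=10\theta^2+\frac83\sigma\theta^3\in[9\theta^2,11\theta^2],$$
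$$\omega(\zeta):=(\|\zeta\|^2+\delta^2)^{\frac{1+\nu}2}-\delta^{1+\nu},\qquad\chi(r):=\begin{cases}3/2,&r\le1,\\3/2+(r-1)^2/2,&1\le r\le2,\\r,&r\ge2.\end{cases}$$
For $c\in4\delta\mathbb B^d$, let $\psi(v,\zeta):=(v-\sigma\theta)^2+\omega(\zeta-c)$. Define the game $\Gamma(\sigma,c)$ by
$$\begin{aligned}J_1&=-y+\tfrac12y^2,&g_1&=y,\\J_2&=v+\tfrac12v^2+\tfrac12\|\zeta-c\|^2,\qquad&g_2&=\beta\chi(\psi/\beta)+(2\sigma\theta-1)v-15\theta^2.\end{aligned}\tag{24}$$

**Lemma 5.** *The game $\Gamma(\sigma,c)$ satisfies Assumptions 2–4, and Assumption 5 if $\nu>0$, with constants depending only on $\nu$. Its variational GNE has*
$$y^*=-\sigma\theta,\qquad v^*=-\sigma\theta-2\theta^2,\qquad\zeta^*=c.\tag{25}$$
*Wherever $\|\zeta-c\|\ge\delta$, the value and gradient of $g_2$ equal those of*
$$\bar g_2:=v^2-v+\omega(\zeta-c)-14\theta^2,$$
*which does not depend on $\sigma$.*

*Proof:* See Appendix D. ∎

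*Proof of Theorem 2:* (i) Let $\gamma:=P/(2T)\le1/2$, and let $s_1,\dots,s_T$ be independent uniform signs. Consider the two choices
$$\text{(a)}\ \ J_{1,t}=\tfrac12(y+s_t\gamma)^2,\ \ g_{1,t}=s_ty+\gamma;\qquad\text{(b)}\ \ J_{1,t}=s_ty+\tfrac12y^2,\ \ g_{1,t}=-s_ty-\gamma.$$
Both have $y_t^*=-s_t\gamma$, with multipliers $0$ and $1-\gamma$, respectively. The constraints are affine and $\Phi_T\le2\gamma T=P$, so both are admissible.

Since $y_t$ is independent of $s_t$, one has $\mathbb E[s_ty_t]=0$. In (a), this gives $\mathbb E R_g(T)\ge T\gamma=P/2$. In (b), it gives $\mathbb E Reg_1(T)\ge T(\gamma-\gamma^2/2)\ge P/4$. In each case, some fixed sign sequence attains at least the average.

(ii) Let $\mathcal A$ be a maximal subset of $4\delta\mathbb B^d$ with pairwise distances at least $2\delta$. The balls of radius $2\delta$ about its points cover $4\delta\mathbb B^d$, so $|\mathcal A|\ge2^d$. Every point is at distance less than $\delta$ from at most one element of $\mathcal A$. For fixed $\sigma$ and any $c_1,\dots,c_T\in\mathcal A$, the sequence $\Gamma(\sigma,c_t)$ is admissible, because (25) gives $\Phi_T\le8\delta T=P$.

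Consider a reference run in which $g_2$ is replaced by $\bar g_2$. Suppose that in this run
$$\|\zeta_t-c_t\|\ge\delta\quad\text{for all }t\in[T].\tag{26}$$
By Lemma 5 and induction on $t$, the algorithm with the same random seed plays the same actions for $\sigma=1$ and for $\sigma=-1$. Mark these two runs by the superscripts $+$ and $-$. Using $J_1\ge-y$, $J_2\ge v$, $|v^*|\le2\theta$ and $\omega\ge0$, one obtains
$$Reg_1^-\ge\sum_{t=1}^T\Big(-y_t+\theta-\frac{\theta^2}2\Big),\qquad Reg_2^+\ge\sum_{t=1}^T(v_t+\theta),\qquad R_g^+\ge\sum_{t=1}^T(y_t-v_t-14\theta^2).$$
The actions cancel when these bounds are added. As $\theta\le1/15$,
$$Z:=Reg_1^-+Reg_2^++R_g^+\ge T(2\theta-15\theta^2)\ge T\theta.\tag{27}$$

If the algorithm is deterministic, then $\zeta_t$ in the reference run is determined by $c_1,\dots,c_{t-1}$. Since $|\mathcal A|\ge2$, the points $c_t$ can be chosen successively so that (26) holds.

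If it is randomized, draw the $c_t$ independently and uniformly from $\mathcal A$. Then (26) fails with probability at most $T2^{-d}\le1/(720T)$. Always $Z\ge-2T$, because $J_1,J_2\ge-1/2$ and their equilibrium values are at most $1/2$. Also $T\theta\ge T\delta/15\ge1/120$. Hence
$$\mathbb EZ\ge T\theta-\frac{3T}{720T}\ge\frac{T\theta}2,$$
and some fixed sequence $(c_t)$ attains this bound.

In either case, one of the three terms of $Z$ has expectation at least $T\theta/6$. Choose the corresponding $\sigma$. Since $\theta\ge(P/T)^{(1+\nu)/2}/120$, (23) follows. ∎

## V. Conclusion

This paper determined the deterministic minimax rates for strongly monotone online games with time-varying coupled constraints, in fixed dimension and for a path-length budget $P\in[1,T]$. One decentralized algorithm attains regret $\mathcal O(T^{(1-\nu)/2}P^{(1+\nu)/2})$ together with violation $\mathcal O(P)$. For $\nu<1$, two questions are left open. One is whether both orders can be attained without knowing $P$. The other is whether randomization improves the regret in fixed dimension.

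## Appendix

### A. Proof of Lemma 2

Drop the index $t$ and put $e:=\|x-x^*\|$. By (3) and the convexity of $g$, every $y\in X$ satisfies
$$\langle F(x^*),y-x^*\rangle\ge-\langle\lambda^*,g(y)-g(x^*)\rangle\ge-\Lambda\|[g(y)]_+\|.\tag{28}$$
The main step is to show that $\|w\|\le1$ and
$$\langle w,x-x^*\rangle\ge2h+2\kappa e^q.\tag{29}$$

*Case $\nu=0$.* By (2), $\|F(x)\|\le\sqrt NM$ and $\|\nabla g(x)\|\le\sqrt NM$, so $\|w\|\le1$. Strong monotonicity and (28) give
$$\langle F(x),x-x^*\rangle\ge\mu e^2-\Lambda\|[g(x)]_+\|.$$
Convexity, $\lambda\ge0$ and $g(x^*)\le0$ give
$$\langle\nabla g(x)^\top\lambda,x-x^*\rangle\ge\langle\lambda,g(x)\rangle=2\Lambda\|[g(x)]_+\|.$$
Adding these inequalities and dividing by $G$ proves (29). The identity $\|[g(x)]_+\|=C_0h$ holds by definition.

*Case $\nu>0$.* Clearly $\|w\|\le1$. By convexity, $x^*$ is feasible in (7). The objective is strictly convex, so $y^+$ exists and is unique. Put $\rho:=\|x-y^+\|=8h\le R$ and $\Delta:=\langle w,x-x^*\rangle$. The linearized constraint and Assumption 5 imply
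$$\|[g(x)]_+\|\le\sqrt NM\rho=C_0h,\qquad\|[g(y^+)]_+\|\le H_\nu\rho^{1+\nu}.$$
The objective of (7) has gradient $F(x)-B\rho^\nu w$ at $y^+$. Testing the optimality of $y^+$ against $x^*$, and then using Assumption 3 and (28), yields
$$\begin{aligned}B\rho^\nu(\Delta-\rho)&\ge\langle F(x),y^+-x^*\rangle\\&=\langle F(x)-F(x^*),(x-x^*)+(y^+-x)\rangle+\langle F(x^*),y^+-x^*\rangle\\&\ge\mu e^2-He\rho-\Lambda H_\nu\rho^{1+\nu}.\end{aligned}$$
Since $He\rho\le\mu e^2/2+H^2R^{1-\nu}\rho^{1+\nu}/(2\mu)$, the definition of $B$ gives
$$2B\rho^\nu\Delta\ge\mu e^2+B\rho^{1+\nu}.\tag{30}$$

If $\rho=0$, then $e=0$ and (29) is trivial. Otherwise, (30) gives $\Delta\ge\rho/2=4h$. Substituting $\rho\le2\Delta$ on the left of (30) gives $B(2\Delta)^{1+\nu}\ge\mu e^2$, that is, $\Delta\ge4\kappa e^q$. Averaging the two lower bounds on $\Delta$ proves (29). For $\nu=1$, (30) and $\Delta\le e$ also give $e\le2B\rho/\mu=16Bh/\mu$.

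*The projection.* In both cases $\|u\|\le1$. Since $x=\Pi_X(z)$ and $x^*\in X$,
$$\langle\operatorname{dir}(z-x),z-x^*\rangle\ge\|z-x\|.$$
Moreover, $\langle w,z-x^*\rangle\ge\langle w,x-x^*\rangle-\|z-x\|$. Averaging these two inequalities and applying (29) completes the proof of (14). ∎

### B. Proof of Lemma 3

The sets $K_j$ are closed and convex and contain $\xi_j$. The objective in (11) is convex and coercive, so the least-norm minimizer exists. Truncating a feasible path shows that $p_s$, $r_s$ and $\delta_s$ are nondecreasing within a phase. Using the targets as a feasible path gives
$$\varepsilon_k\le r_s\le E_k.\tag{31}$$
Each $f_j$ is convex, nonnegative and $1$-Lipschitz, and $d_j(\xi_j)\ge0$. Hence, for any $z'\in\mathbb R^n$,
$$f_j(\xi_j)\le\delta_j,\qquad h_j+\delta_j=f_j(z_j)\le f_j(z')+\|z'-z_j\|.\tag{32}$$

*Proof of (15).* Let $A:=\sum_{j=a}^{b-1}(f_j(z_{j+1})+\|z_{j+1}-z_j\|)$, which is zero if $b=a$. If $b>a$, test (13) holds at step $b-1$. Applying (1) to the targets and using (31) and (32) gives
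$$A\le Q\Big(e_k+\phi_k+\sum_{j=a}^{b-1}\delta_j\Big)\le Q(1+2Q)E_k.$$
Since $Q\ge2$, every step $s$ of the phase satisfies
$$\|z_s-\xi_s\|\le A+e_k+\phi_k\le(2Q^2+Q+1)E_k\le3Q^2E_k.$$
By (32), $\sum_{j=a}^{b-1}h_j\le A$. Also $h_b\le\langle u_b,z_b-\xi_b\rangle\le\|z_b-\xi_b\|$. This proves (15).

*Proof of (16).* Here (13) fails at step $b$. Put $r:=r_b$, and let $(y_a,\dots,y_b)$ be the selected minimizer in (11). Then $z_{b+1}=y_b$ and $\operatorname{len}(y_a,\dots,y_b)\le r/10$. Mix this path with the targets by setting
$$\alpha:=\frac r{2E_k}\in\Big(0,\frac12\Big],\qquad\tilde y_j:=(1-\alpha)y_j+\alpha\xi_j.$$
By convexity of the norm,
$$\|\tilde y_a-z_a\|+\operatorname{len}(\tilde y_a,\dots,\tilde y_b)\le r+\alpha E_k=3r/2.$$

Suppose that $f_j(\tilde y_j)=0$ for every $j$ in the phase. Apply (1) to $f_a,\dots,f_b$ and the mixed path, using the response that the chaser would have given to $f_b$. Together with (32), this yields $\sum_{j=a}^b\delta_j\le3Qr/2$, which contradicts the failure of (13).

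Hence $d_j(\tilde y_j)<\delta_j$ for some $j$. As $d_j$ is affine and $y_j,\xi_j\in K_j$,
$$(1-\alpha)\|\bar z_j-y_j\|^q+\alpha\|\bar z_j-\xi_j\|^q\le\frac{d_j(\tilde y_j)}\kappa<\Big(\frac r{10}\Big)^q.$$
Because $q\ge1$ and $\alpha\le1/2$, it follows that $\|\bar z_j-y_j\|\le r/5$ and $\|\bar z_j-\xi_j\|\le r/(10\alpha)=E_k/5$. Therefore
$$\begin{aligned}e_{k+1}&\le\|y_b-y_j\|+\|y_j-\bar z_j\|+\|\bar z_j-\xi_j\|+\|\xi_j-\xi_{b+1}\|\\&\le\frac r{10}+\frac r5+\frac{E_k}5+\phi_k\le\frac{E_k}2+\phi_k.\end{aligned}$$

*Proof of (17).* For $\ell\ge0$, let $N_\ell$ count the steps $a\le s<b$ with $2^\ell\varepsilon_k\le r_s<2^{\ell+1}\varepsilon_k$. If $N_\ell>0$, test (13) at the last such step gives
$$N_\ell\,\kappa(2^\ell\varepsilon_k/10)^q\le4Q\,2^\ell\varepsilon_k.$$
Since $q\le2$, this implies $N_\ell\le400Q\kappa^{-1}(2^\ell\varepsilon_k)^{1-q}$. Summing over $\ell$ and adding step $b$ proves (17). ∎

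### C. Proof of Lemma 4

Let $\eta_k:=[e_k-\varepsilon_k]_++10\phi_k$, so that $E_k\le\varepsilon_k+\eta_k$. Initially $e_1=\|\xi_1\|\le R=\varepsilon_1$. Since $\varepsilon_{k+1}\ge\varepsilon_k/2$, (16) gives
$$[e_{k+1}-\varepsilon_{k+1}]_+\le\eta_k/2+\phi_k.$$
Summing over the phases and using $\sum_k\phi_k=\Phi$ yields $\sum_k\eta_k\le\frac12\sum_k\eta_k+11\Phi$. Hence
$$\sum_k\eta_k\le22\Phi.\tag{33}$$

Next consider $\sum_k\varepsilon_k$. The phases with $\varepsilon_k>\varepsilon$ contribute at most $2R$, and the last phase contributes at most $R$. By (33), the phases with $\varepsilon_k\le\eta_k$ contribute at most $22\Phi$.

Each remaining phase has $\varepsilon_k=\varepsilon$ and $E_k\le2\varepsilon$, and it ends with a failure of (13). By (31), $\delta_j\le\kappa\varepsilon^q$ throughout such a phase, so $2Q\varepsilon<W_k\kappa\varepsilon^q$. Since $\sum_kW_k=S$,
$$\sum_kE_k\le\sum_k\varepsilon_k+22\Phi\le3R+44\Phi+\frac{\kappa S\varepsilon^q}{2Q}.$$
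Together with (15), this proves (18).

Finally, (15) gives $\sum_s\|z_s-\xi_s\|\le3Q^2\sum_kW_k(\varepsilon_k+\eta_k)$. By (17) and (33),
$$\sum_kW_k\varepsilon_k\le S\varepsilon+2R+C_1\sum_{k:\,\varepsilon_k>\varepsilon}\varepsilon_k^{2-q},\qquad\sum_kW_k\eta_k\le22(1+C_1\varepsilon^{1-q})\Phi.$$
These two estimates prove (19). ∎

### D. Proof of Lemma 5

The functions $\omega$ and $\psi$ are smooth and convex. The function $\chi$ is convex, nondecreasing and continuously differentiable. Thus $g_2$ is convex and differentiable. Since $0\le\chi'\le1$ and $\|\nabla\omega(\zeta)\|\le2\|\zeta\|^\nu$, all values and gradients in (24) are bounded on $X$ by absolute constants. The pseudo-gradient is the identity plus a constant, so $\mu=H=1$.

If $\|\zeta-c\|\ge\delta$, then
$$\psi\ge(\sqrt2-1)\delta^{1+\nu}=225(\sqrt2-1)\theta^2>2\beta.\tag{34}$$
Near such a point, $\beta\chi(\psi/\beta)=\psi$, and expanding the square gives $g_2=\bar g_2$.

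At the point (25), $\psi=4\theta^2(1+\sigma\theta)^2<\beta$. Near this point, therefore,
$$g_1+g_2=y+(2\sigma\theta-1)v+4\sigma\theta^3,$$
which vanishes at (25). In the coordinates $(y,v,\zeta)$, the pseudo-gradient there is
$$(-1-\sigma\theta,\ 1-\sigma\theta-2\theta^2,\ 0)=-(1+\sigma\theta)\,(1,\ 2\sigma\theta-1,\ 0).$$
So (3) holds with $\lambda^*=1+\sigma\theta\in(0,2)$ when all other players choose $0$. This identifies the variational GNE. Replacing $y^*$ by $-1$ gives a Slater point with margin at least $1/2$.

It remains to verify the Hölder condition for $\nu>0$. Direct differentiation gives $\|\nabla^2\omega(\zeta)\|\le2\|\zeta\|^{\nu-1}$ for $\zeta\ne0$. Along a segment of length $\ell$, the gradient of $\omega$ therefore changes by at most $4\int_0^{\ell/2}r^{\nu-1}dr\le4\ell^\nu/\nu$. Hence $\nabla\psi$ is $\nu$-Hölder on $\Omega_2$ with constant $4+4/\nu$.

On the set $\{\psi\le2\beta\}$, one has $|v-\sigma\theta|\le\sqrt{22}\,\theta\le\delta^\nu$, and (34) gives $\|\zeta-c\|<\delta$. Thus $\|\nabla\psi\|\le4\delta^\nu$ on this set. The function $\pi:=\chi'(\psi/\beta)$ takes values in $[0,1]$ and equals $1$ outside this set. Since $\chi'$ is $1$-Lipschitz, $\pi$ is Lipschitz with constant $4\delta^\nu/\beta\le100/\delta$.

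Take $p,p'\in\Omega_2$ with $\psi(p)\le\psi(p')$, and put $\ell:=\|p-p'\|$. Then
$$\|\nabla g_2(p)-\nabla g_2(p')\|\le\|\nabla\psi(p)-\nabla\psi(p')\|+|\pi(p)-\pi(p')|\,\|\nabla\psi(p)\|.$$
The last term vanishes if $\psi(p)>2\beta$. Otherwise it is at most $4\delta^\nu\min\{1,100\ell/\delta\}\le400\ell^\nu$. Assumption 5 therefore holds with $H_\nu=404+4/\nu$. ∎
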